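# Lexicographic Lipschitz Bandits without a Trade-off Parameter: Conditional Regret and Its Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Lexicographic bandit algorithms are evaluated in two ways. The priority-based regret stops counting an objective once a more important one is missed. The general regret counts every objective, but its bounds depend on a trade-off parameter $\lambda_*$ that can be infinite on a continuous arm space. We ask whether the first defect can be repaired without accepting the second. We charge each of the $m$ objectives the improvement that is available at no loss in the more important ones, and call the resulting metric the conditional regret. First, we give an anytime algorithm whose conditional regret on every Lipschitz instance is $\widetilde O(mT^{1-1/p})$, where $p=\min\{m(d+1)+1,\,(q+1)(d+1)+2\}$, $d$ is the covering dimension of the arms, and $q\le d$ is the dimension of the Pareto front. Next, we prove that this exponent is optimal for all integers $d$ and $q$. On $[0,1]^d$, each new objective therefore worsens the exponent until $m=d+2$, and further objectives leave it unchanged. Finally, we determine the minimax priority-based regret. It is $\widetilde\Theta(T^{(d+2)/(d+3)})$ on $[0,1]^d$ and $\widetilde\Theta(K^{1/3}T^{2/3})$ for $K$ arms, which improves the known bound of $\widetilde O((KT)^{2/3})$.

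**Keywords:** Lexicographic Order, Lipschitz Bandits, Minimax Regret, Randomized Rounding

## 1 Introduction

In a stochastic bandit problem, a learner plays one arm per round and sees a noisy payoff of that arm only. In applications such as treatment planning, the payoff has several components, and these are ranked by importance. Let $\mu(x)=[\mu^1(x),\dots,\mu^m(x)]$ be the expected payoff of an arm $x\in\mathcal X$. For vectors $u$ and $v$, write $u\succ v$ if $u$ is larger in the first coordinate where they differ. An arm $x_*$ is **lexicographically optimal** if $\mu(x_*)\succeq\mu(x)$ for all $x$. Let $\Delta^i(x)=\mu^i(x_*)-\mu^i(x)$, and let $x_t$ be the arm played in round $t$.

Two metrics are in use. They are the priority-based regret and the general regret,

$$\widetilde R^i(T)=\sum_{t=1}^T\Delta^i(x_t)\,\mathbb I\big(\Delta^j(x_t)=0,\ \forall j<i\big),\qquad R^i(T)=\sum_{t=1}^T\Delta^i(x_t).\tag{1}$$

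Hüyük and Tekin (2021) bounded the first for finitely many arms. Xue et al. (2025) objected to its indicator and bounded the second for Lipschitz payoffs on a metric space. For this purpose they introduced the local trade-off $\lambda_*$, the least $\lambda\ge0$ such that $-\Delta^i(x)\le\lambda\max_{j<i}\Delta^j(x)$ for all $x$ and all $i\ge2$.

Each metric has a drawback. **a)** The priority-based regret forgives too much. For $\mu(u,v)=[u,v]$ on the unit square, the arm $(1-\epsilon,0)$ is charged only $\epsilon$, although it gives up the whole second objective for nothing. **b)** The general regret demands too much. With three objectives and no bound on $\lambda_*$, its worst case is linear in $T$ (Section 7). Moreover, $\lambda_*=\infty$ already for $\mu(x)=[1-x^2/2,\ x]$ on $[0,1]$.

This leads to our question: *if every needless loss is counted, but nothing is assumed about trade-offs, how fast can one learn?* We define the **conditional gap** and the **conditional regret** by

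$$G^i(x)=\max\big\{\mu^i(z)-\mu^i(x)\ \big|\ z\in\mathcal X,\ \mu^j(z)\ge\mu^j(x),\ \forall j<i\big\},\tag{2}$$

$$G(x)=\max_{i\in[m]}G^i(x),\qquad R_G(T)=\sum_{t=1}^TG(x_t).$$

Thus $G^i(x)$ is the amount by which objective $i$ could be raised without hurting a more important objective. The gap $G$ vanishes exactly at the lexicographically optimal arms, and it equals $1$ in the example of a). The conditional regret is at least the total priority-based regret $\widetilde R(T)=\sum_i\widetilde R^i(T)$. The condition $G(x)\le\epsilon$ is the fixed-priority form of a notion of approximation from offline leximin optimization (Henzinger et al., 2022; Hartman et al., 2023). We are not aware of any study of it under bandit feedback.

The difficulty is that $G$ is discontinuous in $\mu$. An undetectable change in one objective can admit a new competitor $z$ into Eq. (2). Our contributions are as follows.

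- We develop an algorithm, RRLO, with conditional regret $\widetilde O(mT^{1-1/p})$, where $p=\min\{m(d+1)+1,(q+1)(d+1)+2\}$. The bound depends on the dimension $q$ of the Pareto front and not on its slope $\lambda_*$. The algorithm needs neither of them, nor the horizon.
- We prove matching lower bounds on $[0,1]^d$ and for $K$ arms.
- We determine the minimax priority-based regret. On $[0,1]^d$ it is attained by an algorithm that ignores all objectives after the first one that varies appreciably. This makes the objection of Xue et al. (2025) precise.

The table lists the resulting minimax expected regrets over all instances, up to logarithmic factors, for fixed $m\ge2$ and $T\ge K\ge9$.

| Metric | $K$ arms | $[0,1]^d$ |
|---|---|---|
| Priority-based | $K^{1/3}T^{2/3}$ | $T^{(d+2)/(d+3)}$ |
| Conditional | $\min\{K^{\frac1{m+1}}T^{\frac m{m+1}},(KT)^{2/3}\}$ | $T^{1-1/p}$ with $p=\min\{m(d+1)+1,(d+1)^2+2\}$ |
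| General ($m\ge3$) | $T$ | $T$ |

## 2 Preliminaries

This section fixes the model and the two dimensions that appear in our bounds.

### 2.1 Learning Setting

The arm space $(\mathcal X,\mathcal D)$ is a compact metric space of diameter at most $1$. There are $m\ge2$ objectives, and each $\mu^i:\mathcal X\to[0,1]$ is 1-Lipschitz. In round $t$ the learner plays $x_t$ and observes $y_t\in\mathbb R^m$. Given the past and $x_t$, each $y_t^i-\mu^i(x_t)$ is 1-sub-Gaussian. The cube $[0,1]^d$ carries the supremum metric. The $K$-armed problem is the case of $K$ points at mutual distance $1$.

We write $[n]=\{1,\dots,n\}$ and let $\mathbf 1$ be the all-ones vector. For vectors, $\le$ is coordinatewise, and every maximum is taken in the order $\succ$.

### 2.2 Covering Dimension and Front Dimension

Let $N_c(r)$ be the least number of closed balls of radius $r$ that cover $\mathcal X$. The **Pareto front** is the set of $\le$-maximal elements of $\mu(\mathcal X)$. Let $N_f(r)$ be the least number of supremum-norm balls of radius $r$ in $\mathbb R^m$ that cover it. An instance has **covering dimension** at most $d$ and **front dimension** at most $q$, with constant $C\ge1$, if

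$$N_c(r)\le Cr^{-d}\quad\text{and}\quad N_f(r)\le Cr^{-q},\qquad\forall r\in(0,1].\tag{3}$$

The Lipschitz property gives $N_f(r)\le N_c(r)$, so $q=d$ is always allowed.

## 3 Related Work

We review three lines of work.

### 3.1 Lipschitz Bandits

With one objective, the minimax regret on $[0,1]^d$ is $\widetilde\Theta(T^{(d+1)/(d+2)})$ (Kleinberg, 2004; Kleinberg et al., 2008). The lower bounds hide a small peak in a flat region, a device that we also use. Our search discards and refines regions in stages, as does the algorithm of Feng et al. (2022).

### 3.2 Multiobjective Bandits

Pareto regret (Drugan and Nowé, 2013; Turgay et al., 2018) treats all objectives alike. For two ranked objectives and $d$-dimensional Lipschitz contexts, Tekin and Turgay (2018) obtained regret $\widetilde O(T^{(d+2)/(d+3)})$. For $K$ arms and any $m$, Hüyük and Tekin (2021) proved a lower bound of $\Omega(T^{2/3})$ and proposed PF-LEX. Its priority-based regret, in the form stated by Xue et al. (2025), is $\widetilde O((KT)^{2/3})$.

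The closest work is that of Xue et al. (2025). Given $\lambda\ge\lambda_*$, their algorithm ADLO has general regret $\widetilde O((1+\lambda+\dots+\lambda^{i-1})T^{(d_z^i+1)/(d_z^i+2)})$, where $d_z^i$ is a zooming dimension. Their parameter-free algorithm covers only $m=2$, and its bound still grows with $\lambda_*$. Later gap-free bounds for finite and matrix bandits also contain a trade-off factor (Xue et al., 2026a,b). Xue et al. (2026c) study exact identification on instances whose answer is stable under small perturbations.

### 3.3 Approximate Optimality and Rounding

Hartman et al. (2023), extending Henzinger et al. (2022), call a solution approximately leximin-optimal if no other solution is at least as good in the first $i-1$ sorted utilities and substantially better in the $i$-th. Their algorithm calls an approximate solver that enforces its constraints exactly, which noisy observations do not permit.

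Several of our tools are borrowed. Grids in payoff space are a standard way to approximate Pareto fronts (Papadimitriou and Yannakakis, 2000). Random thresholds stabilize estimates in replicable learning (Impagliazzo et al., 2022; Esfandiari et al., 2023), where sampling heavily only near a threshold is also a known idea (Hopkins et al., 2024). Offsetting risky plays by plays of a safe arm comes from conservative bandits (Wu et al., 2016). The main new ingredient is Lemma 4, which bounds how often the lexicographically highest occupied cell changes as the grid moves.

## 4 Lexicographic Lipschitz Bandits without a Trade-off Parameter

In this section, we present the algorithm and then prove its guarantees.

### 4.1 Algorithms

We first describe a search for an arm with $G(x)\le\epsilon$, and then combine such searches into an anytime algorithm.

#### 4.1.1 Inner Search: MSRG

Fix $\epsilon=2^{-\ell}$ with $\ell\ge1$, and draw a shift $s$ uniformly from $[0,\epsilon)^m$. For $v\in\mathbb R^m$ and $h\in\mathbb R$, define the **label** and the **top label**

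$$Q_h(v)=\left\lfloor\frac{v+s+h\mathbf 1}{\epsilon}\right\rfloor\in\mathbb Z^m,\qquad Q_h^*=\max_{x\in\mathcal X}Q_h(\mu(x)).$$

We use throughout that $v+h\mathbf 1\le v'+h'\mathbf 1$ implies $Q_h(v)\preceq Q_{h'}(v')$. For labels $a\preceq b$, define the width

$$\rho(a,b)=\begin{cases}\min\{b^m-a^m,\ 1/\epsilon\},& a^j=b^j\text{ for all }j<m,\\ 1/\epsilon,&\text{otherwise.}\end{cases}$$

The width is an integer, it vanishes only if $a=b$, and it cannot decrease when the interval from $a$ to $b$ is enlarged.

An arm with the top label has conditional gap at most $\epsilon$. Multi-stage Search on a Random Grid (MSRG) looks for such an arm, and refines only those regions whose labels are still ambiguous. It also computes a bound $\epsilon w_k$ on the gaps of the arms that it is about to explore. Before each exploratory play, it plays a known good arm $w_k$ times.

Let $r_k=2^{-k}$, and let $\mathcal N_k$ be the set of centers of a cover of $\mathcal X$ by $N_c(r_k)$ balls of radius $r_k$. We assume that these covers are available; on a cube they are regular grids. Given $\delta\in(0,1)$, set

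$$J_k=k+\lceil\log_2(2/\delta)\rceil,\qquad \alpha_k=\ln\big(2^{k+2}mJ_k^2|\mathcal N_k|/\delta\big),\qquad n_k=\lceil2\alpha_k/r_k^2\rceil.$$

**Algorithm 1** Multi-stage Search on a Random Grid (MSRG)

*Input:* level $\ell$, safe arm $\bar x$.

1. Set $\epsilon=r_\ell$ and draw $s$. Set $k=\ell$, $\mathcal A_\ell=\mathcal N_\ell$, $w_\ell=1/\epsilon$ and $L_{\ell-1}=-\infty$.
2. For each $x\in\mathcal A_k$, repeat the following $n_k$ times: play $\bar x$ for $w_k$ rounds, then play $x$ once. Call the latter play a *probe*. Let $\hat\mu_k(x)$ be the mean payoff of these $n_k$ probes.
3. Let $L_k$ be the maximum of $L_{k-1}$ and the labels $Q_{-r_k}(\hat\mu_k(x))$, $x\in\mathcal A_k$. Let $\hat x$ be an arm that produced $L_k$, in this stage or an earlier one.
4. Let $\mathcal S_k=\{x\in\mathcal A_k\mid Q_{7r_k}(\hat\mu_k(x))\succ L_k\}$. If $\mathcal S_k=\emptyset$, **return** $\hat x$.
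5. Let $U_k=\max_{x\in\mathcal A_k}Q_{12r_k}(\hat\mu_k(x))$ and $w_{k+1}=\rho(L_k,U_k)$.
6. Let $\mathcal A_{k+1}=\{x\in\mathcal N_{k+1}\mid\mathcal D(x,\mathcal S_k)\le2r_k\}$. Increase $k$ by one and go to Step 2.

#### 4.1.2 Anytime Method: RRLO

An unlucky shift makes a search slow, but the safe arm keeps its regret per round small. Random Rounding under Lexicographic Ordering (RRLO) therefore runs several shifts side by side and accepts the first answer.

**Algorithm 2** Random Rounding under Lexicographic Ordering (RRLO)

*Input:* confidence parameter $\delta$.

1. Let $\bar x$ be any arm.
2. In phase $\ell=1,2,\dots$, start $J_\ell$ copies of MSRG$(\ell,\bar x)$ with independent shifts, and give them one round each in cyclic order. When a copy returns an arm, make it the new $\bar x$ and end the phase.

Below, $c$ denotes an absolute constant.

**Theorem 1** *Suppose that Eq. (3) holds, and let*

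$$p=\min\{m(d+1)+1,\ (q+1)(d+1)+2\}.\tag{4}$$

*With probability at least $1-\delta$, for all $T\ge2$, RRLO satisfies*

$$R_G(T)\le c\,mC\,T^{1-1/p}\ln^4(T/\delta).$$

**Theorem 2** *Suppose that there are $K$ arms. With probability at least $1-\delta$, for all $T\ge2$, RRLO satisfies*

$$R_G(T)\le c\min\big\{K^{\frac1{m+1}}T^{\frac m{m+1}},\ (mKT)^{2/3}\big\}\ln^4(T/\delta).$$

**Remark 1** Theorem 1 applies when $\lambda_*=\infty$. Its bound grows only linearly in $m$ once $m\ge q+2$. For fixed $m$, Theorem 2 attains the rate of PF-LEX under a stronger metric.

### 4.2 Analysis

The proofs rest on five lemmas. The first converts information about labels into a bound on the gap.

**Lemma 1** *If $a,b\in\mathbb Z^m$ satisfy $a\prec Q_h(\mu(x))$ and $Q_h^*\preceq b$, then $G(x)\le\epsilon\rho(a,b)$. In particular, $Q_h(\mu(x))=Q_h^*$ implies $G(x)\le\epsilon$.*

**Proof.** Since $G\le1$, we may assume that $a$ and $b$ agree in their first $m-1$ coordinates and that $\rho(a,b)=b^m-a^m\ge1$. The label of $x$ lies between $a$ and $b$. So it shares those coordinates, and its last coordinate is at least $a^m+1$.

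Let $z$ satisfy $\mu^j(z)\ge\mu^j(x)$ for all $j<i$. The label of $z$ is at least $b^j$ in each coordinate $j<i$, and it is $\preceq b$. Hence it agrees with $b$ in these coordinates, and its $i$-th coordinate is at most $b^i$. It follows that $\mu^i(z)-\mu^i(x)$ is less than $\epsilon$ if $i<m$, and less than $\epsilon(b^m-a^m)$ if $i=m$.

For the last claim, take $b=Q_h^*$ and $a=b-[0,\dots,0,1]$. ■

Let $\mathcal E$ be the event that every estimate computed by any copy satisfies $\|\hat\mu_k(x)-\mu(x)\|_\infty\le r_k$.

**Lemma 2** *The event $\mathcal E$ has probability at least $1-\delta/2$.*

**Proof.** Fix a copy, a stage $k$, an arm in $\mathcal N_k$ and an objective. Whether a round is one of the corresponding probes is decided before its payoff is drawn. By the Azuma–Hoeffding inequality, the probability that the estimate is computed and errs by more than $r_k$ is at most $2e^{-\alpha_k}$. Stage $k$ occurs only in phases $\ell\le k$, hence in at most $J_k^2$ copies. A union bound gives $\sum_{k\ge1}2mJ_k^2|\mathcal N_k|e^{-\alpha_k}=\delta/2$. ■

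Next, we show that MSRG is correct and that its gap bounds are valid.

**Lemma 3** *On $\mathcal E$, the following hold after any completed stage $k$, with $r=r_k$.*

*(i) If the search returns $\hat x$, then $G(\hat x)\le\epsilon$.*

*(ii) If it continues, then $Q^*_{-3r}\preceq L_k\prec U_k\preceq Q^*_{13r}$, and every $x'\in\mathcal A_{k+1}$ satisfies*

$$Q_{-4r}(\mu(x'))\preceq L_k\prec Q_{10r}(\mu(x'))\qquad\text{and}\qquad G(x')\le\epsilon w_{k+1}.$$

**Proof.** We first show by induction that every $z\in\mathcal X$ satisfies

$$\mathcal D(z,\mathcal A_k)\le r_k\qquad\text{or}\qquad Q_{10r_k}(\mu(z))\preceq L_{k-1}.\tag{5}$$

For $k=\ell$ the first alternative holds. The second alternative persists once it holds, because $r_k$ decreases and $L_k$ does not. So suppose that $z$ is within $r_k$ of some $x\in\mathcal A_k$. Then $\|\mu(z)-\hat\mu_k(x)\|_\infty\le2r_k$. If $x\in\mathcal S_k$, a point of $\mathcal N_{k+1}$ that covers $z$ is within $2r_k$ of $x$, and so belongs to $\mathcal A_{k+1}$. If $x\notin\mathcal S_k$, then

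$$Q_{10r_{k+1}}(\mu(z))=Q_{5r_k}(\mu(z))\preceq Q_{7r_k}(\hat\mu_k(x))\preceq L_k.$$

This proves Eq. (5).

(i) If $\mathcal S_k=\emptyset$, the same argument gives $Q_{5r}(\mu(z))\preceq L_k$ for all $z$. Step 3 gives $L_k\preceq Q_0(\mu(\hat x))$. Hence $Q_0(\mu(\hat x))=Q_0^*$, and Lemma 1 applies.

(ii) Since $\mathcal S_k\ne\emptyset$, we have $L_k\prec U_k$. Either alternative in Eq. (5) implies both $Q_{-3r}(\mu(z))\preceq L_k$ and $Q_{10r}(\mu(z))\preceq U_k$. Thus $Q^*_{-3r}\preceq L_k$ and $Q^*_{10r}\preceq U_k$. The accuracy of the estimates gives $U_k\preceq Q^*_{13r}$.

For $x'\in\mathcal A_{k+1}$, there is an $x\in\mathcal S_k$ with $\|\mu(x')-\hat\mu_k(x)\|_\infty\le3r$. Therefore

$$Q_{-4r}(\mu(x'))\preceq Q_{-r}(\hat\mu_k(x))\preceq L_k\prec Q_{7r}(\hat\mu_k(x))\preceq Q_{10r}(\mu(x')).$$

Lemma 1 with $h=10r$, $a=L_k$ and $b=U_k$ now bounds $G(x')$. ■

For $k\ge\ell$, define two quantities that depend only on the instance and the shift:

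$$V_k=\big|\{x\in\mathcal N_{k+1}\mid Q_{-4r_k}(\mu(x))\ne Q_{10r_k}(\mu(x))\}\big|,\qquad W_k=\rho\big(Q^*_{-3r_k},Q^*_{13r_k}\big).$$

Lemma 3 shows that $|\mathcal A_{k+1}|\le V_k$ and $1\le w_{k+1}\le W_k$ whenever the search continues. The top label moves monotonically with $h$, so it never revisits a value. The next lemma uses this fact twice, once through the number of objectives and once through the size of the Pareto front. Let

$$M_1=(19/\epsilon)^{m-1},\qquad M_2=mN_f(\epsilon/m).$$

**Lemma 4** *For $k\ge\ell$ and $r=r_k$,*

$$\mathrm E[V_k]\le14m|\mathcal N_{k+1}|\frac r\epsilon,\qquad\mathrm E[W_k]\le32M_1\frac r\epsilon,\qquad\Pr(W_k\ne0)\le672M_2\frac r\epsilon.$$

**Proof.** A fixed interval of length $14r$ meets a uniformly shifted grid of spacing $\epsilon$ with probability at most $14r/\epsilon$. Summing over arms and objectives gives the first bound.

For the other two, consider the function

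$$\sigma\mapsto\max_x\lfloor(\mu(x)+\sigma)/\epsilon\rfloor-\sigma/\epsilon,\qquad\sigma\in\mathbb R^m.$$

It is bounded. It is also periodic under $\epsilon\mathbb Z^m$, because $\succ$ is translation invariant. Since $s+h\mathbf 1$ is uniform modulo $\epsilon\mathbb Z^m$, we obtain

$$\mathrm E[Q^*_{h'}-Q^*_h]=(h'-h)\mathbf 1/\epsilon,\tag{6}$$

and the law of $Q^*_{h'}-Q^*_h$ depends only on $h'-h$.

*Second bound.* Let $a=Q^*_{-3r}$ and $b=Q^*_{13r}$, so that $a\preceq b$. Their coordinates lie in $[-3,1/\epsilon+13]$, and so differ by at most $H=1/\epsilon+16$. Put $B=2H+1\le19/\epsilon$ and $\Phi(v)=\sum_jB^{m-j}v^j$. If $a$ and $b$ first differ in a coordinate $j<m$, then

$$\Phi(b-a)\ge B^{m-j}-H\frac{B^{m-j}-1}{B-1}=\frac{B^{m-j}+1}2\ge\frac1\epsilon.$$

Otherwise $\Phi(b-a)=b^m-a^m$. In both cases $W_k\le\Phi(b-a)$. By Eq. (6), $\mathrm E[W_k]\le16r\Phi(\mathbf 1)/\epsilon$, and $\Phi(\mathbf 1)\le2B^{m-1}\le2M_1$.

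*Third bound.* Let $\xi=\epsilon/m$. The claim is trivial if $16r>\xi$. Otherwise $[0,\xi]$ contains at least $\xi/(32r)$ consecutive intervals of length $16r$. The top label changes across each of them with probability $\Pr(W_k\ne0)$. By monotonicity, the number of these changes is at most the number $Y$ of values that $Q_h^*$ takes on $[0,\xi]$. Hence $\Pr(W_k\ne0)\le32r\,\mathrm E[Y]/\xi$.

By compactness, every payoff vector lies below a point of the Pareto front, so every top label is attained on the front. Cover the front by $N_f(\xi)$ balls of radius $\xi$. As $v$ ranges over one ball and $h$ over $[0,\xi]$, each $v^j+h$ stays in a fixed interval of length $3\xi$. This interval meets $1+3/m$ grid cells in expectation. The coordinates of $s$ are independent, so the ball contributes at most $(1+3/m)^m<21$ labels in expectation. Thus $\mathrm E[Y]\le21N_f(\xi)$, and the claim follows. ■

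We can now bound the length of a search. Let $M=\min\{M_1,M_2\}$, let $k_*$ be the least integer with $r_{k_*}\le\epsilon/(2688M)$, and let

$$\Gamma(\epsilon)=m\,|\mathcal N_{k_*}|\,\epsilon^{-2}\min\{M_1,\ M_2/\epsilon\}.$$

**Lemma 5** *There is a set of shifts of probability at least $1/2$, depending only on the instance and $\epsilon$, such that on $\mathcal E$ a copy with a shift in this set makes $O(k_*^2\alpha_{k_*}\Gamma(\epsilon))$ plays. The implied constant is absolute.*

**Proof.** Write $\alpha=\alpha_{k_*}$ and $\Gamma=\Gamma(\epsilon)$. Since $W_{k_*}$ is a nonnegative integer, Lemma 4 gives $\Pr(W_{k_*}\ne0)\le672Mr_{k_*}/\epsilon\le1/4$. If $W_{k_*}=0$, the search does not go beyond stage $k_*$.

Stage $\ell$ takes at most $2n_\ell|\mathcal N_\ell|/\epsilon=O(\alpha\Gamma)$ plays, because $M_1\ge1/\epsilon$ and $M_2\ge1$. The later stages up to $k_*$ take at most

$$F=\sum_{k=\ell}^{k_*-1}2n_{k+1}V_kW_k$$

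plays. For these $k$ we have $1/r_k<2688M_2/\epsilon$. Together with $W_k\le1/\epsilon$, Lemma 4 yields

$$n_{k+1}\mathrm E[V_k]\,\mathrm E[W_k]=O\Big(\alpha m|\mathcal N_{k_*}|\epsilon^{-2}\min\{M_1,1/r_k\}\Big)=O(\alpha\Gamma).$$

The variables $V_k$ and $W_k$ are dependent, so we take square roots and apply the Cauchy–Schwarz inequality:

$$\mathrm E\big[\sqrt F\big]\le\sum_k\sqrt{2n_{k+1}\mathrm E[V_k]\,\mathrm E[W_k]}=O\big(k_*\sqrt{\alpha\Gamma}\big).$$

By Markov's inequality, $F=O(k_*^2\alpha\Gamma)$ with probability at least $3/4$. A union bound finishes the proof. ■

**Proof of Theorems 1 and 2.** The probability that some phase draws no shift from the set in Lemma 5 is at most $\sum_\ell2^{-J_\ell}\le\delta/2$. Assume that every phase draws one and that $\mathcal E$ holds. Then phase $\ell$ lasts $O(J_\ell k_*^2\alpha_{k_*}\Gamma(2^{-\ell}))$ rounds.

In phase $\ell$ we have $G(\bar x)\le2\epsilon$. This is trivial for $\ell=1$ and follows from Lemma 3(i) afterwards. A probe in stage $k$ has gap at most $\epsilon w_k$. This is trivial for $k=\ell$ and follows from Lemma 3(ii) afterwards. Spread the gap of each probe evenly over the $w_k$ plays of $\bar x$ that precede it. Each round of the phase is then charged at most $3\epsilon$.

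Now suppose that, for some $A>0$ and $p\ge2$,

$$\Gamma(\epsilon)\le(A/\epsilon)^p\quad\text{for all }\epsilon=2^{-\ell},\ \ell\ge1.\tag{7}$$

We claim that $R_G(T)=O(AT^{1-1/p}\ln^4(T/\delta))$. Let $\ell_0$ be the largest integer with $(A2^{\ell_0})^p\le T$, so that $2^{-\ell_0}<2AT^{-1/p}$. If $\ell_0\le0$, the claim follows from $R_G(T)\le T$.

Otherwise, in each phase $\ell\le\ell_0$, both $M/\epsilon$ and $m|\mathcal N_{k_*}|$ are at most $\Gamma(\epsilon)\le T$. Hence $J_\ell$, $k_*$ and $\alpha_{k_*}$ are all $O(\ln(T/\delta))$, and

$$R_G(T)\le O\big(\ln^4(T/\delta)\big)\sum_{\ell\le\ell_0}2^{-\ell}(A2^\ell)^p+3\cdot2^{-\ell_0}T=O\big(2^{-\ell_0}T\ln^4(T/\delta)\big).$$

This proves the claim, and it remains to verify Eq. (7).

Under Eq. (3), we have $|\mathcal N_{k_*}|\le C(5376M/\epsilon)^d$, $M_1/\epsilon\le(19/\epsilon)^m$ and $M_2/\epsilon\le C(m/\epsilon)^{q+1}$. Using $M_1$ throughout, and then $M_2$ throughout, gives

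$$\Gamma(\epsilon)\le5376^d\,mC\,(19/\epsilon)^{m(d+1)+1},\qquad\Gamma(\epsilon)\le5376^d\,C^{d+2}\,(m/\epsilon)^{(q+1)(d+1)+2}.$$

Both exponents are at least $d+2$. So Eq. (7) holds with $A=19\cdot5376\,mC$ and $p$ as in Eq. (4), which proves Theorem 1.

With $K$ arms, both covering numbers are at most $K$. Thus $\Gamma(\epsilon)\le K(38/\epsilon)^{m+1}$ and $\Gamma(\epsilon)\le(mK)^2/\epsilon^3$, which proves Theorem 2. ■

## 5 Lower Bound

In this section, we show that the exponents above cannot be improved. All instances have independent standard Gaussian noise, and the algorithm may know $T$.

**Theorem 3** *Let $d\ge1$ and $0\le q\le\min\{d,m-1\}$ be integers, and let $p$ be given by Eq. (4). For every algorithm and every $T$, there is an instance on $[0,1]^d$ that satisfies Eq. (3) with $C=2$ and has*

$$\mathrm E[R_G(T)]\ge T^{1-1/p}/1024.$$

**Theorem 4** *For $K\ge9$, every algorithm and every $T$, there is a $K$-armed instance with*

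$$\mathrm E[R_G(T)]\ge\frac1{256}\min\big\{T,\ K^{\frac1{m+1}}T^{\frac m{m+1}},\ (KT)^{2/3}\big\}.$$

Taking $q=d$ in Theorem 1 and $q=\min\{d,m-1\}$ in Theorem 3 answers our question on the cube.

**Corollary 1** *For fixed $m\ge2$, the minimax conditional regret over all Lipschitz instances on $[0,1]^d$ is $\widetilde\Theta(T^{1-1/p})$, where $p=m(d+1)+1$ if $m\le d+1$, and $p=(d+1)^2+2$ if $m\ge d+2$.*

**Remark 2** At $m=1$ the formula gives the classical exponent. On the unit interval, the rates are $T^{2/3}$ for one objective, $T^{4/5}$ for two, and $T^{5/6}$ for three or more.

The construction is a descending staircase in the first objective, along which the next $q$ objectives count upwards like the digits of a counter. Each step hides a peak as high as the previous step. That peak gives every arm of the previous step a large conditional gap, so the learner must find a peak. If an objective is left over, we use it to make looking for peaks expensive.

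We begin with a standard testing argument. Let $\tau(S)$ be the number of plays in a set $S$.

**Lemma 6** *Let $Z\subseteq\mathcal X$ contain disjoint sets $S_{k,j}$ for $0\le k<M$ and $j\in[N]$, where $N\ge8$. For $u\in[N]^M$, put $S_u=\bigcup_kS_{k,u_k}$. Suppose that the instance $\mu_u$ differs from $\mu_0$ only on $S_u$, only in the first objective, and by at most $\eta$. If $\mathrm E_0[\tau(Z)]\le N/(4\eta^2)$, then $\mathrm E_u[T-\tau(S_u)]\ge T/4$ for some $u$.*

**Proof.** Averaging over $u$ gives a $u$ with

$$\mathrm E_0[\tau(S_u)]\le\mathrm E_0[\tau(Z)]/N\le\min\{T/8,\ 1/(4\eta^2)\}.$$

By Markov's inequality, $\Pr_0(\tau(S_u)\le T/2)\ge3/4$. By the chain rule, the Kullback–Leibler divergence of the history under $\mu_0$ from the history under $\mu_u$ is at most $\eta^2\mathrm E_0[\tau(S_u)]/2\le1/8$. Pinsker's inequality then gives $\Pr_u(\tau(S_u)\le T/2)\ge1/2$. ■

**Proof of Theorem 3.** Set

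$$n=\max\{8,\lceil T^{1/p}\rceil\},\qquad\gamma=\frac1{16n},\qquad M=n^q,\qquad\eta=\frac\gamma{2M}.$$

For $0\le k<M$, let $b_k=\gamma-k\eta$, and let $a_1(k),\dots,a_q(k)$ be the base-$n$ digits of $k$, most significant first. Define the boxes

$$Z_k=\prod_{j=1}^q\big[4a_j(k)\gamma,\ (4a_j(k)+1)\gamma\big]\times[0,1/4]^{d-q}\subseteq[0,1/4]^d,$$

and let $Z=\bigcup_kZ_k$. If $q\le m-2$, let $P_k=Z_k+\frac34\mathbf 1$. Otherwise let $P_k=\emptyset$.

The *neighborhood* of a box is the set of arms within distance $\gamma$ of it. The neighborhoods of $Z_k$ and $Z_{k'}$ are at least $\gamma\max_j|a_j(k)-a_j(k')|$ apart, and so are those of $P_k$ and $P_{k'}$. The neighborhoods of any $Z_k$ and any $P_{k'}$ are at least $1/4$ apart.

*The instances.* Objectives $2,\dots,m$ are the same in all instances. We first define them on the union $\Omega$ of the neighborhoods.

- For $j\in[q]$, let $\mu^{j+1}=\gamma a_j(k)$ on the neighborhoods of $Z_k$ and $P_k$.
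- If $q\le m-2$, let $\mu^{q+2}$ be $0$ on the neighborhoods of the $Z_k$ and $1/4$ on those of the $P_k$.
- Let any remaining objectives be zero.

By the separation above, these functions are 1-Lipschitz on $\Omega$. Extend each one by $\mu^i(x)=\max_{y\in\Omega}(\mu^i(y)-\mathcal D(x,y))_+$. This preserves the Lipschitz property and the maximum value.

The first objective of the base instance is

$$\mu_0^1(x)=\max_k\big(b_k-\mathcal D(x,Z_k\cup P_k)\big)_+.$$

Up to boundaries, each $Z_k$ splits into $N=M^q(4nM)^{d-q}\ge8$ open cubes $S_{k,j}$ of side $2\eta$. Given $u\in[N]^M$, let $z_k$ be the center of $S_{k,u_k}$, and set

$$\mu_u^1(x)=\max\Big\{\mu_0^1(x),\ \max_k\big(b_k+\eta-\mathcal D(x,z_k)\big)\Big\}.$$

This function is 1-Lipschitz. Outside $S_{k,u_k}$ we have $\mathcal D(x,z_k)\ge\eta+\mathcal D(x,Z_k)$. Hence $\mu_u^1=\mu_0^1$ outside $S_u$, and the two differ by at most $\eta$ on $S_u$.

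*The dimensions.* The cube has $N_c(r)\le r^{-d}$. In every instance, the arms outside $\Omega$ are dominated by those of $P_{M-1}$, or by those of $Z_{M-1}$ if $q=m-1$. Within one neighborhood only the first objective varies. So the Pareto front has at most $2n^q$ points, which gives $N_f(r)\le2r^{-q}$ for $r<\gamma$.

For $\gamma\le r\le1$, note that the first coordinate lies in $[0,2\gamma]$, the next $q$ lie in $[0,1/16]$, and the remaining coordinates jointly take at most two values. Hence $N_f(r)\le2\lceil1/(32r)\rceil^q\le2r^{-q}$.

*The gaps.* We claim that

$$G(x)\ge\gamma/2\quad\text{under }\mu_u,\text{ for all }x\notin S_u.\tag{8}$$

Suppose that $x$ lies in the neighborhood of $Z_k$ or $P_k$ with $k\le M-2$. Then $\mu_u^1(z_{k+1})=b_k\ge\mu_u^1(x)$. The digits of $k+1$ agree with those of $k$ before some position $j$, and $a_j(k+1)=a_j(k)+1$. The competitor $z_{k+1}$ therefore shows that $G^{j+1}(x)\ge\gamma$. Every other $x\notin S_u$ has $\mu_u^1(x)\le b_{M-1}$, and the competitor $z_0$ shows that $G^1(x)\ge M\eta=\gamma/2$. This proves Eq. (8).

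If $q\le m-2$, the boxes $Z_k$ and $P_k$ agree under $\mu_0$ in their first $q+1$ objectives. Hence

$$G(x)\ge1/4\quad\text{under }\mu_0,\text{ for all }x\in Z.\tag{9}$$

*The regret.* We have

$$\frac N{4\eta^2}=256n^2M^2N\ge256\,n^{(q+1)(d+1)+1}.$$

If $\mathrm E_0[\tau(Z)]\le N/(4\eta^2)$, then Lemma 6 and Eq. (8) give an instance with expected regret at least $\gamma T/8=T/(128n)$. When $q=m-1$, this case always occurs, because $N/(4\eta^2)\ge n^p\ge T$. When $q\le m-2$, the only other possibility is $\mathrm E_0[\tau(Z)]>256n^{p-1}\ge256T/n$. Then Eq. (9) gives $\mathrm E_0[R_G(T)]\ge64T/n$. Since $n\le8T^{1/p}$, the theorem follows. ■

The proof of Theorem 4 uses the same staircase and is given in Appendix A.

## 6 Priority-based Regret

Since $\widetilde R(T)\le R_G(T)$, Theorem 1 already bounds the priority-based regret on every space of finite covering dimension. This section finds the optimal rates for finite arm sets and for cubes.

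### 6.1 Algorithms

For $K$ arms, we run MSRG without a safe arm and draw a new shift whenever too many arms remain ambiguous. We may assume that $m^2K<T$, since the bound below is otherwise trivial. Let $\epsilon=2^{-\ell}\le1/2$ be within a factor of two of $(m^2K/T)^{1/3}$, and let $\kappa=\lceil\log_2T\rceil$.

**Algorithm 3** MSRG with Restarts

1. Run Algorithm 1 at level $\ell$ with $n_k=\lceil2r_k^{-2}\ln(2mT^2)\rceil$, omitting all plays of $\bar x$.
2. Whenever Step 6 yields $|\mathcal A_{k+1}|>28\kappa mKr_k/\epsilon$, start over with a new shift.
3. Once an arm is returned, play it in all remaining rounds.

On the cube, it suffices to avoid ties with $x_*$. We do so by noisy bisection (see, e.g., Karp and Kleinberg, 2007) towards a random level. Here we let $\epsilon=T^{-1/(d+3)}$ and $\beta=\ln(2mT^3)$, and we use the confidence radius $\sqrt{2\beta/n}$ for a batch of $n$ plays.

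**Algorithm 4** Bisection to a Random Level

1. Estimate all payoffs to accuracy $\epsilon$ on an $\epsilon$-cover of the cube.
2. Let $i$ be the first objective whose estimates have range greater than $4\epsilon$. If there is none, play any arm from now on.
3. Let $a$ and $b$ maximize and minimize $\hat\mu^i$ over the cover. Draw $\theta$ uniformly from $[\hat\mu^i(a)-2\epsilon,\hat\mu^i(a)-\epsilon]$.
4. Play the midpoint of $a$ and $b$ until its confidence interval for $\mu^i$ excludes $\theta$. The midpoint replaces $a$ if the interval lies above $\theta$, and replaces $b$ otherwise. Repeat this step. After $\kappa$ halvings, keep playing the current midpoint.

**Theorem 5** *With $K$ arms, Algorithm 3 has $\mathrm E[\widetilde R(T)]=\widetilde O(m^{2/3}K^{1/3}T^{2/3})$. On $[0,1]^d$ with $d\ge1$, Algorithm 4 has $\mathrm E[\widetilde R(T)]=\widetilde O(T^{(d+2)/(d+3)})$. For fixed $m\ge2$, both bounds are minimax optimal up to logarithmic factors, the first whenever $T\ge K\ge9$.*

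**Remark 3** The first bound improves that of PF-LEX by a factor of $K^{1/3}$ in expectation. Algorithm 4 is minimax optimal although it ignores objectives $i+1,\dots,m$. So a small priority-based regret on a continuum need not say anything about those objectives.

### 6.2 Analysis

**Proof of Theorem 5.** The priority-based cost of a play is its first nonzero gap, which is at most $1$. In both algorithms, a union bound shows that all estimates are within their confidence radii with probability at least $1-1/T$. The failure event adds at most $1$ to the expected regret, so we work on its complement.

*Algorithm 3.* Lemma 3 still applies, since it uses only the accuracy of the estimates. Call a shift *bad* if $V_k>28\kappa mKr_k/\epsilon$ for some $\ell\le k\le\kappa$. By Lemma 4 and Markov's inequality, a shift is bad with probability at most $1/2$. No stage $k>\kappa$ can be completed within $T$ rounds, so only a bad shift causes a restart.

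Fix a stage $k$ and write $r=r_k$. Call the stage *critical* if $Q_{-3r}(\mu(x_*))\ne Q_{10r}(\mu(x_*))$. This has probability at most $13mr/\epsilon$. If the stage is not critical, Lemma 3 shows that every $x\in\mathcal A_{k+1}$ satisfies

$$Q_{10r}(\mu(x))\succ L_k\succeq Q_{-3r}(\mu(x_*))=Q_{10r}(\mu(x_*)).$$

Let $j$ be the first objective in which $x$ and $x_*$ differ. Their labels agree before coordinate $j$, so the $j$-th coordinate of the label of $x$ is at least that of $x_*$. Hence $\Delta^j(x)<\epsilon$, and each play in stage $k+1$ costs at most $\epsilon$. The same holds for the returned arm, by Lemma 3(i).

The other plays of an attempt belong to its first stage or follow a critical stage. Their number is bounded by a function of the shift whose expectation is at most

$$Kn_\ell+\sum_{k=\ell}^{\kappa}\frac{13mr_k}\epsilon\cdot\frac{28\kappa mKr_k}\epsilon\cdot n_{k+1}=\widetilde O(m^2K/\epsilon^2).$$

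An attempt takes place only if all earlier shifts are bad, an event independent of its own shift. Summing over attempts therefore at most doubles this expectation. Thus $\mathrm E[\widetilde R(T)]\le1+\epsilon T+\widetilde O(m^2K/\epsilon^2)$, as claimed.

*Algorithm 4.* Step 1 takes $\widetilde O(\epsilon^{-d-2})=\widetilde O(\epsilon T)$ rounds. An objective whose estimates have range at most $4\epsilon$ varies by at most $8\epsilon$ on the cube. This settles the case where no $i$ exists.

Otherwise $\max_x\mu^i(x)\le\theta+4\epsilon$, and the bisection maintains $\mu^i(b)\le\theta\le\mu^i(a)$. A midpoint $x$ with $g=|\mu^i(x)-\theta|$ is played at most $f(g)=\min\{T,1+8\beta/g^2\}$ times. This includes the last midpoint, for which $g\le1/T$.

If $x$ differs from $x_*$ in one of the first $i$ objectives, each play costs at most $8\epsilon+g$, and $g f(g)\le1+\sqrt{8\beta T}$. If not, then $g=|\theta-\mu^i(x_*)|$, and the total cost of $x$ is at most $f(g)$. Given Step 1, the density of $\theta$ is at most $1/\epsilon$, so

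$$\mathrm E\big[f(|\theta-\mu^i(x_*)|)\big]\le1+\frac1\epsilon\int_{\mathbb R}\min\{T,8\beta/v^2\}\,\mathrm dv=1+\frac{4\sqrt{8\beta T}}\epsilon.$$

There are at most $\kappa+1$ midpoints, so the expected regret is $\widetilde O(\epsilon T+\sqrt T/\epsilon)$. Since $d\ge1$, we have $\sqrt T/\epsilon\le\epsilon T$.

*Lower bounds.* Take $q=0$ in the proof of Theorem 3. For $K$ arms, take the two-objective instances of Appendix A and append zero objectives. In both cases $M=1$. The gap in Eq. (8) is then $\Delta^1(x)$, and the gap in Eq. (9) is $\Delta^2(x)$ for an arm with $\Delta^1(x)=0$. Both are counted by $\widetilde R$. The same proofs therefore give the lower bounds $T^{(d+2)/(d+3)}/1024$ and $K^{1/3}T^{2/3}/256$. ■

## 7 Further Discussion

We now relate the conditional gap to the two metrics in Eq. (1) and to $\lambda_*$.

**Proposition 1** *Let $x$ be any arm.*

*(i) If $\Delta^j(x)\ge0$ for all $j<i$, then $\Delta^i(x)\le G^i(x)$. Consequently, $\widetilde R(T)$, $R^1(T)$ and $R^2(T)$ are all at most $R_G(T)$.*

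*(ii) $G(x)=0$ if and only if $x$ is lexicographically optimal.*

*(iii) If $\lambda_*<\infty$ and $i\ge2$, then $G^i(x)\le\Delta^i(x)+\lambda_*\max_{j<i}\Delta^j(x)$.*

**Proof.** For (i), take $z=x_*$ in Eq. (2), and note that $\Delta^1\ge0$ always. For (ii), a competitor showing $G^i(x)>0$ satisfies $\mu(z)\succ\mu(x)$. Conversely, the first nonzero gap of a suboptimal arm is positive, and (i) applies to it. For (iii), a competitor $z$ has $\Delta^j(z)\le\Delta^j(x)$ for $j<i$. Hence $\mu^i(z)-\mu^i(x)=\Delta^i(x)-\Delta^i(z)\le\Delta^i(x)+\lambda_*\max_{j<i}\Delta^j(x)$. ■

By (i), a loss relative to $x_*$ is forgiven only if the arm strictly beats $x_*$ in a more important objective. By (iii), when $\lambda_*$ is moderate, small gaps in the sense of Xue et al. (2025) imply small conditional gaps. Theorem 1 shows that this consequence remains attainable, at a slower rate, when $\lambda_*$ is infinite.

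Some forgiveness is necessary. Consider the two instances $\mu(x)=[\frac12\pm\eta v,\ v,\ 1-v]$, where $v$ is the first coordinate of $x$. With the plus sign, $R^2(T)=\sum_t(1-v_t)$. With the minus sign, $R^3(T)=\sum_tv_t$. As $\eta\to0$, the two instances become indistinguishable, so the worst-case expected general regret is at least $T/2$. Restricting $v$ to $\{0,1\}$ gives the same conclusion for finitely many arms.

## 8 Conclusion and Future Work

Lexicographic Lipschitz bandits can be learned without any assumption on trade-offs, under a metric that counts every needless loss. The minimax exponent is determined by the dimensions of the arm space and the Pareto front, and it stops depending on the number of objectives once $m\ge q+2$. We also determined the minimax priority-based regret for finite arm sets and for cubes.

Three questions remain open. Our lower bounds cover integer dimensions, and we do not know the exact exponent for fractal spaces or fronts. We do not know whether the factor $m$ in Theorem 1 is needed. Finally, Algorithm 4 relies on line segments, so the minimax priority-based regret on totally disconnected spaces is still undetermined.

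## Appendix A. Proof of Theorem 4

Set

$$n=\Big\lceil\max\big\{1,\ (T/K)^{\frac1{m+1}},\ (T/K^2)^{\frac13}\big\}\Big\rceil,\qquad M=\min\{n^{m-2},\lfloor K/9\rfloor\},\qquad N=\lfloor K/M\rfloor-1.$$

Then $N\ge8$ and $N\ge K/(2M)$. As before, let $\gamma=1/(16n)$, $\eta=\gamma/(2M)$ and $b_k=\gamma-k\eta$. Write each $0\le k<M$ with $m-2$ digits in base $n$.

In the base instance, $Z_k$ consists of $N$ arms with expected payoff $[b_k,\gamma a_1(k),\dots,\gamma a_{m-2}(k),0]$. One further arm $P_k$ has the same payoff, except that its last coordinate is $1/4$. All remaining arms have payoff zero. The instance $\mu_u$ adds $\eta$ to the first payoff of the $u_k$-th arm of each $Z_k$, and $S_u$ is the set of these arms.

Eqs. (8) and (9) hold by the same comparisons as in Section 5. Moreover, $N/(4\eta^2)\ge128KMn^2$. Lemma 6 therefore gives an instance with

$$\mathrm E[R_G(T)]\ge\min\{T/(128n),\ 32KMn^2\}.$$

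Since $\lfloor K/9\rfloor\ge K/18$, the choice of $n$ gives $32KMn^2\ge\min\{Kn^m,K^2n^2\}\ge T/n$. Finally, $n$ is at most twice the maximum in its definition, which yields the stated bound. ■
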